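# A Short Proof of the Generalization Bound for Variance-Invariance-Covariance Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shwartz-Ziv, Balestriero, Kawaguchi, Rudner and LeCun bounded the downstream loss of a linear probe in terms of the quantities that Variance-Invariance-Covariance Regularization (VICReg) controls during pre-training. Much of their proof deals with the dependence between the probe and the labeled sample. We show that this dependence can be removed by a deterministic inequality. The theorem then follows from the textbook Rademacher bound alone. Our proof gives every constant in the complete statement, allows noisy labels, and applies to all linear probes simultaneously.

## 1 Introduction

Self-supervised learning trains a representation on unlabeled data and then fits a simple predictor on a small labeled set. VICReg [1] trains the representation by pulling two views of an input together while keeping the feature covariance from degenerating.

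Shwartz-Ziv et al. [13, Theorem 3, with its complete version in Appendix I] gave a guarantee for this procedure. It bounds the expected loss of the least-squares probe by the invariance loss, two projection residuals, and a remainder. The complexity of the hypothesis spaces is charged only to the unlabeled sample. The theorem has since been used to justify other non-contrastive objectives [10], and the original proof is the only one we know of.

The difficulty is that the probe is fitted to the labeled sample, so its losses on that sample are dependent. The original proof draws a second sample with the same labels, restores independence class by class, and applies a multinomial inequality with data-dependent weights. We instead bound the generalization gap of *every* probe deterministically. Apart from two scalar coefficients, the resulting bound does not involve the probe, so there is no dependence left to handle.

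This paper makes three contributions:

1. We give a one-page proof of the complete bound, with its stated constants (Section 3.1).
2. We show that the same proof covers noisy labels and arbitrary linear probes (Section 3.2).
3. We separately prove the informal version printed in the main text of [13], which omits a coefficient that appears in the complete version (Section 3.3).

## 2 Background & Preliminaries

### 2.1 Self-Supervised Learning with Positive Pairs

We use the data model that [13] takes from Saunshi et al. [11]. A label $y$ is drawn from a distribution $p$ on a finite set $\mathcal Y\subset\mathbb R^r$, and an input is then drawn from $\mathcal D_y$. The labeled sample $S=((x_i,y_i))_{i=1}^n$ consists of $n$ independent draws.

The unlabeled sample $\bar S$ is independent of $S$ and consists of $m$ independent pairs $(x_i^+,x_i^{++})$. Each pair carries a hidden label $y_i^+\sim p$, and its two inputs are drawn independently from $\mathcal D_{y_i^+}$. Pre-training uses $\bar S$ to select an encoder $f_\theta$ from a fixed class $\mathcal F$ of maps into $\mathbb R^d$.

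The proof in [13] also assumes that $y=g^*(x)$ for some function $g^*$. We do not need this. As usual, all suprema are assumed measurable.

### 2.2 Robustness, Domain Adaptation and Generalization

Our argument combines two existing ideas. Xu and Mannor [15] split a generalization gap into the oscillation of the loss within the cells of a partition and the error in the cell frequencies. Kawaguchi et al. [6] sharpened the second part. Than, Phan and Vu [14] replaced the worst-case oscillation in the first part by an average, and theirs is the closest precedent for our treatment of the label classes. Chuang et al. [5] similarly combine a Lipschitz predictor with the within-class spread of a fixed encoder.

The second idea is to pass from a predictor to its disagreement with a reference predictor. This is standard in domain adaptation [3], where Shen et al. [12] use the Lipschitz continuity of the disagreement. The choice of reference predictor, the partition by labels, and the two Rademacher estimates on $\bar S$ come from [13].

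## 3 A Generalization Bound for Downstream Tasks

**Notation.** For a function $g(x,y)$, we write $\mathbb E g$ for its mean over a fresh labeled point, with both samples held fixed, and $\hat{\mathbb E}g=\frac1n\sum_i g(x_i,y_i)$. The label frequencies in $S$ are $\hat p(y)$. The loss of a probe $W\in\mathbb R^{r\times d}$ and the invariance loss are

$$
\ell_W(x,y)=\|Wf_\theta(x)-y\|,\qquad
I_{\bar S}(f_\theta)=\frac1m\sum_{i=1}^m\|f_\theta(x_i^+)-f_\theta(x_i^{++})\|.
$$

Let $W_S$ and $W_{\bar S}$ be the minimum-norm least-squares probes for $(x_i,y_i)_{i\le n}$ and $(x_i^+,y_i^+)_{i\le m}$. Their distance in spectral norm is $c=\|W_S-W_{\bar S}\|_2$. Let $\mathcal W$ be a fixed class that contains $W_{\bar S}$.

The matrices $Z_S$ and $Z_{\bar S}$ have columns $f_\theta(x_i)$ and $f_\theta(x_i^+)$. The matrices $Y_S$ and $Y_{\bar S}$ have the corresponding labels as rows. We put $\mathbf P_Z=I-Z^\top(ZZ^\top)^\dagger Z$.

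For every label $y$, all $x,x'$ in the support of $\mathcal D_y$, and all $f\in\mathcal F$ and $W\in\mathcal W$, assume

$$
\ell_{W_S}(x,y)\le\kappa_S,\qquad \ell_{W_{\bar S}}(x,y)\le\kappa_{\bar S},\qquad \|Wf(x)-y\|\le\kappa,
$$

$$
\|f_\theta(x)-f_\theta(x')\|\le\tau_{\bar S},\qquad \|f(x)-f(x')\|\le\tau .
$$

Here $\kappa$ and $\tau$ are constants, $\kappa_{\bar S}$ and $\tau_{\bar S}$ may depend on pre-training, and $\kappa_S$ may depend on both samples. With independent uniform signs $\xi_i$, the normalized Rademacher complexities are

$$
\tilde{\mathcal R}_m(\mathcal F)=\frac1{\sqrt m}\,\mathbb E_{\bar S,\xi}\sup_{f\in\mathcal F}\sum_{i=1}^m\xi_i\|f(x_i^+)-f(x_i^{++})\|,
$$

$$
\tilde{\mathcal R}_m(\mathcal W\circ\mathcal F)=\frac1{\sqrt m}\,\mathbb E_{\bar S,\xi}\sup_{W\in\mathcal W,\,f\in\mathcal F}\sum_{i=1}^m\xi_i\|Wf(x_i^+)-y_i^+\|.
$$

Finally, let $\varepsilon_N(\eta)=\sqrt{\ln(1/\eta)/(2N)}$.

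### 3.1 The Complete Bound for Variance-Invariance-Covariance Regularization

**Theorem 1** (Shwartz-Ziv et al. [13], complete version). *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathbb E\,\ell_{W_S}\le c\,I_{\bar S}(f_\theta)+\frac2{\sqrt m}\|\mathbf P_{Z_{\bar S}}Y_{\bar S}\|_F+\frac1{\sqrt n}\|\mathbf P_{Z_S}Y_S\|_F+Q_{m,n},
$$

*where*

$$
\begin{aligned}
Q_{m,n}={}&c\left(\frac{2\tilde{\mathcal R}_m(\mathcal F)}{\sqrt m}+\tau\,\varepsilon_m(\delta/3)+\tau_{\bar S}\,\varepsilon_n(\delta/3)\right)\\
&+\frac{4\tilde{\mathcal R}_m(\mathcal W\circ\mathcal F)}{\sqrt m}+2\kappa\,\varepsilon_m(\delta/4)+2\kappa_{\bar S}\,\varepsilon_n(\delta/4)\\
&+\kappa_S\sqrt{\frac{\ln(6|\mathcal Y|/\delta)}{n}}\;\sum_{y\in\mathcal Y}\left(\sqrt{\hat p(y)}+\sqrt{p(y)}\right).
\end{aligned}
$$

*Proof.* Appendix B contains the whole argument. ∎

The proof is built on the clipped disagreement between the two probes,

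$$
h(x)=\min\{\|(W_S-W_{\bar S})f_\theta(x)\|,\ \kappa_S\}.
$$

Each line of $Q_{m,n}$ comes from one property of $h$. First, $h$ is $c$-Lipschitz in the features, so invariance keeps it close to its class averages. Second, it differs from $\ell_{W_S}$ by at most $\ell_{W_{\bar S}}$. Third, its class averages lie in $[0,\kappa_S]$, so replacing $p$ by $\hat p$ costs at most $\kappa_S$ times their total variation distance.

### 3.2 Comparison of the Proofs

| Step | Proof in [13] | This proof |
|---|---|---|
| Relating test and training inputs | Auxiliary sample with the labels of $S$ | Average of a Lipschitz inequality |
| Dependence of $W_S$ on $S$ | Conditional independence, concentration in each class, union bound over labels | Does not arise |
| Label frequencies | Weighted multinomial inequality of [6] | One second-moment computation |
| Least-squares residuals | Vectorization, Kronecker products, normal equations | Orthogonal projection |
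| Probabilistic input | Seven estimates from three inequalities | Five instances of one inequality |

The shorter argument also gives somewhat more. The union bounds in [13] produce the logarithms $\ln(4/\delta)$, $\ln(16/\delta)$ and $\ln(8|\mathcal Y|/\delta)$, while the final statement there has $\ln(3/\delta)$, $\ln(4/\delta)$ and $\ln(6|\mathcal Y|/\delta)$. We prove the bound with the smaller values.

Moreover, our high-probability event does not involve $W_S$. On that event, the bound holds simultaneously for every probe $W$, including ridge and early-stopped solutions. One replaces $c$ by $\|W-W_{\bar S}\|_2$, $\kappa_S$ by a bound on $\ell_W$, and the labeled projection term by $\hat{\mathbb E}\ell_W$.

### 3.3 Understanding the Informal Version

The main text of [13] prints the invariance loss and the term $2\tilde{\mathcal R}_m(\mathcal F)/\sqrt m$ without the coefficient $c$. It abbreviates the labeled part of the remainder as $O(\sqrt{\ln(1/\delta)/n})$, which suppresses $c$, $\tau_{\bar S}$, $\kappa_{\bar S}$, $\kappa_S$ and $|\mathcal Y|$. When $c>1$, this wording does not follow directly from Theorem 1. The next result covers it and plays no part in the proof of Theorem 1.

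**Theorem 2.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathbb E\,\ell_{W_S}\le\frac1{\sqrt n}\|\mathbf P_{Z_S}Y_S\|_F+\sqrt{5|\mathcal Y|\,(c^2\tau_{\bar S}^2+4\kappa_{\bar S}^2+\kappa_S^2)}\,\left(\frac2{\sqrt n}+\varepsilon_n(\delta)\right).
$$

*Proof.* The argument is in Appendix C. ∎

For $\delta\le1/2$, the last term is $O(\sqrt{\ln(1/\delta)/n})$ with the same quantities suppressed, and it involves no hypothesis space. The other terms of the informal bound are nonnegative, so that bound follows as printed. Theorem 2 does not replace Theorem 1, because it multiplies $c\tau_{\bar S}$ and $\kappa_{\bar S}$ by $\sqrt{|\mathcal Y|}$.

## 4 Limitations

We keep the assumption of [13] that positive pairs are independent given the label, which idealizes data augmentation. The quantities $c$ and $\kappa_S$ depend on the data and can be large when the features are poorly conditioned. We treat only the generalization theorem of [13], and do not revisit its Gaussian-mixture and entropy analysis.

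## 5 Conclusions

The VICReg generalization bound follows from a deterministic comparison of two probes and the standard Rademacher bound. Making the comparison first removes the need for an auxiliary sample or for concentration within each class. It also shows that least squares matters only for writing the training errors as projections.

---

# Appendix

- Appendix A recalls the one classical inequality needed for Theorem 1.
- Appendix B proves Theorem 1.
- Appendix C proves Theorem 2.

## A Known Lemma

The following result is classical; see [2] and [9, Theorem 3.1]. For i.i.d. variables $q,q_1,\dots,q_N$, write $\mathcal R_N(\mathcal G)=\mathbb E_{q_{1:N},\xi}\sup_{g\in\mathcal G}\frac1N\sum_i\xi_ig(q_i)$. This is zero when $\mathcal G$ has a single element.

**Lemma A.1.** *Let $\mathcal G$ be a class of functions with values in $[0,M]$, and fix a sign $s\in\{-1,1\}$. With probability at least $1-\eta$,*

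$$
\sup_{g\in\mathcal G}\ s\Big(\mathbb E_q\,g(q)-\frac1N\sum_{i=1}^Ng(q_i)\Big)\le2\mathcal R_N(\mathcal G)+M\varepsilon_N(\eta).
$$

*Proof.* Changing one $q_i$ moves the supremum by at most $M/N$. By McDiarmid's inequality [8], a function with this property exceeds its mean by more than $M\varepsilon_N(\eta)$ with probability at most $\eta$. By Jensen's inequality, that mean is at most the mean of $\sup_g\frac sN\sum_i(g(q_i')-g(q_i))$, where the $q_i'$ are independent copies. Multiplying the $i$th summand by $\xi_i$ leaves the distribution unchanged, and splitting the supremum then gives $2\mathcal R_N(\mathcal G)$. ∎

## B Proof of Theorem 1

### B.1 A Deterministic Inequality

Define

$$
u(x,y)=\mathbb E_{x'\sim\mathcal D_y}\|f_\theta(x')-f_\theta(x)\|,\qquad
t=\sum_{y}\big(p(y)-\hat p(y)\big)_+=\max_{A\subseteq\mathcal Y}\big(p(A)-\hat p(A)\big).
$$

**Lemma B.1.** *For every sample $S$, all probes $W,V$, and every upper bound $K$ on $\ell_W$,*

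$$
\mathbb E\ell_W\le\hat{\mathbb E}\ell_W+\|W-V\|_2\,\hat{\mathbb E}u+\mathbb E\ell_V+\hat{\mathbb E}\ell_V+Kt. \tag{1}
$$

*Proof.* Let $h(x)=\min\{\|(W-V)f_\theta(x)\|,K\}$ and $H(y)=\mathbb E_{x'\sim\mathcal D_y}h(x')$. The triangle inequality and $\ell_W\le K$ give $|h-\ell_W|\le\ell_V$. Hence

$$
\mathbb E\ell_W\le\mathbb Eh+\mathbb E\ell_V,\qquad \hat{\mathbb E}h\le\hat{\mathbb E}\ell_W+\hat{\mathbb E}\ell_V.
$$

Since $0\le H\le K$,

$$
\mathbb Eh=\sum_yp(y)H(y)\le\sum_y\hat p(y)H(y)+Kt=\hat{\mathbb E}H+Kt.
$$

Finally, $h(x')\le h(x_i)+\|W-V\|_2\,\|f_\theta(x')-f_\theta(x_i)\|$. Averaging over $x'\sim\mathcal D_{y_i}$ and then over $i$ gives

$$
\hat{\mathbb E}H\le\hat{\mathbb E}h+\|W-V\|_2\,\hat{\mathbb E}u.
$$

Adding the four displayed inequalities proves (1). ∎

### B.2 Bounding the Terms

Take $W=W_S$, $V=W_{\bar S}$ and $K=\kappa_S$ in (1).

**Training errors.** Least squares projects each column of $Y_S$ orthogonally onto the column space of $Z_S^\top$. The residuals $y_i-W_Sf_\theta(x_i)$ are therefore the rows of $\mathbf P_{Z_S}Y_S$, and likewise for $\bar S$. By Cauchy–Schwarz,

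$$
\hat{\mathbb E}\ell_{W_S}\le\frac{\|\mathbf P_{Z_S}Y_S\|_F}{\sqrt n},\qquad
\bar L:=\frac1m\sum_{i=1}^m\ell_V(x_i^+,y_i^+)\le\frac{\|\mathbf P_{Z_{\bar S}}Y_{\bar S}\|_F}{\sqrt m}. \tag{2}
$$

**The unlabeled sample.** Apply Lemma A.1 on $\bar S$ to the two classes that define $\tilde{\mathcal R}_m(\mathcal F)$ and $\tilde{\mathcal R}_m(\mathcal W\circ\mathcal F)$. Since $\mathbb Eu$ is the expected feature distance within a positive pair, we get

$$
\mathbb Eu\le I_{\bar S}(f_\theta)+\frac{2\tilde{\mathcal R}_m(\mathcal F)}{\sqrt m}+\tau\,\varepsilon_m(\delta/3),\qquad
\mathbb E\ell_V\le\bar L+\frac{2\tilde{\mathcal R}_m(\mathcal W\circ\mathcal F)}{\sqrt m}+\kappa\,\varepsilon_m(\delta/4). \tag{3}
$$

These fail with probability at most $\delta/3$ and $\delta/4$, respectively.

**The labeled sample.** Condition on $f_\theta$ and on $\bar S$ with its hidden labels. Then $u\in[0,\tau_{\bar S}]$ and $\ell_V\in[0,\kappa_{\bar S}]$ are fixed functions, and $S$ is still i.i.d. Lemma A.1 for the classes $\{u\}$ and $\{\ell_V\}$ gives

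$$
\hat{\mathbb E}u\le\mathbb Eu+\tau_{\bar S}\,\varepsilon_n(\delta/3),\qquad
\hat{\mathbb E}\ell_V\le\mathbb E\ell_V+\kappa_{\bar S}\,\varepsilon_n(\delta/24). \tag{4}
$$

These fail with probability at most $\delta/3$ and $\delta/24$, respectively.

**The label frequencies.** We use a standard second-moment estimate (cf. [4]). The variable $\sigma_y=\sum_i\xi_i\mathbf 1\{y_i=y\}$ is symmetric and has second moment $np(y)$. The class of indicators $\mathbf 1\{y\in A\}$, $A\subseteq\mathcal Y$, therefore has Rademacher complexity

$$
\frac1n\sum_y\mathbb E_{S,\xi}(\sigma_y)_+=\frac1{2n}\sum_y\mathbb E_{S,\xi}|\sigma_y|\le\frac1{2\sqrt n}\sum_y\sqrt{p(y)}.
$$

By Lemma A.1, except with probability $\delta/24$,

$$
t\le\frac1{\sqrt n}\sum_y\sqrt{p(y)}+\varepsilon_n(\delta/24). \tag{5}
$$

**Conclusion.** The five failure probabilities sum to $\delta(\frac13+\frac14+\frac13+\frac1{24}+\frac1{24})=\delta$. To match the stated constants, put $\Lambda=\ln(6|\mathcal Y|/\delta)\ge1$. Since $24/\delta\le(4/\delta)^4$ and $24/\delta\le(6/\delta)^2$,

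$$
\varepsilon_n(\delta/24)\le2\varepsilon_n(\delta/4),\qquad \varepsilon_n(\delta/24)\le\sqrt{\Lambda/n}.
$$

Also $\sum_y\sqrt{\hat p(y)}\ge1$. Thus, with probability at least $1-\delta$, (3)–(5) give

$$
\begin{aligned}
\hat{\mathbb E}u&\le I_{\bar S}(f_\theta)+\frac{2\tilde{\mathcal R}_m(\mathcal F)}{\sqrt m}+\tau\,\varepsilon_m(\delta/3)+\tau_{\bar S}\,\varepsilon_n(\delta/3),\\
\mathbb E\ell_V+\hat{\mathbb E}\ell_V&\le2\bar L+\frac{4\tilde{\mathcal R}_m(\mathcal W\circ\mathcal F)}{\sqrt m}+2\kappa\,\varepsilon_m(\delta/4)+2\kappa_{\bar S}\,\varepsilon_n(\delta/4),\\
t&\le\sqrt{\Lambda/n}\,\sum_y\left(\sqrt{\hat p(y)}+\sqrt{p(y)}\right).
\end{aligned}
$$

Substituting these three bounds and (2) into (1) proves Theorem 1. ∎

## C Proof of Theorem 2

We reduce to the usual norm-based bound for linear predictors [2]. Besides Lemma A.1, we use the contraction inequality [7; 9, Lemma 4.2]: composing a real-valued class with a 1-Lipschitz function does not increase $\mathcal R_n$.

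Condition on pre-training as above. Let $\mu_y=\mathbb E_{x\sim\mathcal D_y}f_\theta(x)$, and put $z=f_\theta(x)-\mu_y$ and $b_y=W_S\mu_y-y$. Jensen's inequality and the triangle inequality give

$$
\|z\|\le\tau_{\bar S},\qquad\|W_{\bar S}z\|\le2\kappa_{\bar S},\qquad\|b_y\|\le\kappa_S.
$$

Both probes have the form $Y^\top Z^\top(ZZ^\top)^\dagger$, so their ranges lie in the span of $\mathcal Y$. Let $\Pi$ be the orthogonal projector onto this span, and let $e_y$ be the standard basis vectors of $\mathbb R^{\mathcal Y}$. Then $W_Sf_\theta(x)-y=B\psi(x,y)$, where

$$
\psi(x,y)=\Big(\frac z{\tau_{\bar S}},\ \frac{W_{\bar S}z}{2\kappa_{\bar S}},\ e_y\Big),\qquad
B=\Big[\ \tau_{\bar S}(W_S-W_{\bar S}),\ \ 2\kappa_{\bar S}\Pi,\ \ (b_y)_{y\in\mathcal Y}\ \Big],
$$

with the convention $0/0=0$. The map $\psi$ does not depend on $S$, and $\|\psi\|\le\sqrt3$. The first two blocks of $B$ have rank at most $|\mathcal Y|$, so

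$$
\|B\|_F^2\le|\mathcal Y|\,(c^2\tau_{\bar S}^2+4\kappa_{\bar S}^2+\kappa_S^2).
$$

By contraction, the class $\{|\langle a,\psi\rangle|:\|a\|\le1\}$ has Rademacher complexity at most $\frac1n\mathbb E_{S,\xi}\|\sum_i\xi_i\psi(x_i,y_i)\|\le\sqrt{3/n}$. By Lemma A.1 and homogeneity, with probability at least $1-\delta$, every vector $a$ satisfies

$$
(\mathbb E-\hat{\mathbb E})\,|\langle a,\psi\rangle|\le\sqrt3\,\|a\|\left(\frac2{\sqrt n}+\varepsilon_n(\delta)\right).
$$

On this event, take $a=B^\top\gamma$ and average over a standard Gaussian vector $\gamma\in\mathbb R^r$. We have $\mathbb E_\gamma|\langle B^\top\gamma,\psi\rangle|=\sqrt{2/\pi}\,\|B\psi\|$ and $\mathbb E_\gamma\|B^\top\gamma\|\le\|B\|_F$. Therefore

$$
\mathbb E\ell_{W_S}-\hat{\mathbb E}\ell_{W_S}\le\sqrt{3\pi/2}\;\|B\|_F\left(\frac2{\sqrt n}+\varepsilon_n(\delta)\right).
$$

The theorem follows from $3\pi/2<5$ and (2). ∎
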